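# On the Complexity of Minimum Inference of Regular Expressions with Negation from Complete Samples

Claude

*Autonomous unpublished manuscript*

We prove that it is *NP*-complete, under randomized polynomial time reductions, to decide whether a regular expression with negation of a given size agrees with a sample that classifies every binary string up to a given length. It is hard in the same sense to approximate the least size within some fixed factor greater than one.

## 1. Introduction

A sample labels finitely many strings as inside or outside an unknown set, and minimum inference asks for a smallest description that accounts for the labels. For deterministic finite automata the problem is *NP*-hard (Gold, 1978). The difficulty there comes entirely from the strings which the sample omits.

**Theorem 1** (Trakhtenbrot and Barzdin, 1973). *From a sample that labels exactly the strings up to some length, a smallest compatible deterministic automaton can be computed in polynomial time.*

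Such samples are called uniform-complete. Angluin (1978) examined what happens when a few strings are omitted, and what happens when automata are replaced by expressions.

**Theorem 2** (Angluin, 1978). *For each fixed $\delta>0$, minimum inference of deterministic automata is NP-hard for samples that omit at most about $x^\delta$ of the $x$ strings up to some length. Minimum inference of regular expressions from unrestricted samples is also NP-hard.*

She left open whether the second statement holds for expressions that may use negation. In Section 4 we prove that it does under randomized reductions, with her binary alphabet and her measure of size, even if **no string at all is omitted**. Thus, unless $NP=RP$, Theorem 1 has no counterpart for expressions with negation.

There are two obstacles. First, an expression with negation can simulate a Boolean formula in $n$ variables with a loss of only a factor $O(n)$. Attias, Reyzin, Srebro, and Vardi (2025) use such a simulation to derive hardness of learning from cryptographic assumptions. A reduction must therefore supply lower bounds against a system about as strong as formulas. The arguments through automata in Pitt and Warmuth (1993) and Chalermsook, Laekhanukit, and Nanongkai (2014) do not do this.

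Second, a uniform-complete sample is a full truth table, so our problem is a form of the minimum circuit size problem of Kabanets and Cai (2000). The closest earlier result is that of Hirahara (2022), who proves randomized *NP*-hardness of minimizing programs, circuits, and formulas for *partial* functions. His reduction depends on the unspecified entries. For full truth tables, *NP*-hardness is known for disjunctive normal forms (see Allender *et al.*, 2008) and, under randomized reductions, for circuits with many outputs (Ilango, Loff, and Oliveira, 2020). Ilango (2021) proves hardness for formulas under the exponential time hypothesis.

Our sample encodes random data, and the size bound leaves almost no room to store anything twice. If a small top part of an expression is removed, the subexpressions below it are then too small to determine the data. On average they pass only a constant number of bits per string to the top part. We show that this severely restricts which data they can leave undetermined. The restriction corresponds to independence in a given graph.

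We take from Hirahara the use of random tables, secret sharing, and counting in a reduction. Section 3 matches a counting bound by a construction, in the tradition of Lupanov (1958), although we never determine the constant involved. Removing a small part of a nearly optimal encoding is a method from the study of succinct data structures (Gál and Miltersen, 2007). Our queries are variants of the index function of one-way communication (Kremer, Nisan, and Ron, 1999). The only substantial result that we use without proof is the PCP theorem.

## 2. Definitions

Let $U=\{0,1\}$ and let $\Lambda$ be the null string. A *factor* of a string is a contiguous substring, possibly null. Strings of equal length are added bitwise modulo 2. Logarithms are to base two, and $\operatorname{Ent}$ denotes Shannon entropy.

A *uniform-complete sample* of depth $n$ assigns a label 0 or 1 to each nonnull string over $U$ of length at most $n$. It is presented by listing all these strings with their labels.

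*Expressions* are formed from the letters 0 and 1 by union $\vee$, concatenation, star $*$, and negation $\neg$, which denotes complement in $U^*$. The set denoted by $E$ is $L(E)$. The *size* of $E$ is its number of occurrences of letters. It *agrees with* a sample if $L(E)$ contains all strings labeled 1 and none labeled 0.

We use the abbreviations

$$E\wedge F=\neg(\neg E\vee\neg F),\qquad \mathrm{Any}=0\vee1,\qquad \mathrm{All}=\neg0\vee\neg1,\qquad \mathrm{Null}=\neg(\mathrm{Any}\cdot\mathrm{All}).$$

The last three denote $U$, $U^*$, and $\{\Lambda\}$. A power $E^j$ stands for $j$ copies of $E$ written out, and $E^0$ stands for Null.

A *context* is an expression in which some leaves may be holes. We write $B[A_1,\dots,A_j]$ for the result of filling the holes of $B$ from left to right.

An operator is *local* if membership of $w$ in its result depends only on $w$ and on which factors of $w$ belong to its arguments. All four of our operators are local. By induction, membership of $w$ in $L(B[A_1,\dots,A_j])$ is determined by $w$, by $B$, and by which factors of $w$ belong to each $L(A_i)$.

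A problem is *NP-hard under randomized reductions* if a probabilistic polynomial time map takes instances of satisfiability to instances with the same answer with probability at least $2/3$.

## 3. On the Information Held by an Expression

Let $\nu(m)$ be the number of sets denoted by expressions of size at most $m$. Put $K=54$.

**Lemma 1.** *Every context with at most $m$ leaves is equivalent, however its holes are filled, to a context with the same leaves and at most $18m$ symbols in prefix notation. There are at most $2^{Km}$ contexts of that length. In particular, $\nu(m)\le 2^{Km}$.*

*Proof.* We use the closure and complement argument of Kuratowski (1922). Let $C(L)=L^*$ and $I(L)=\neg((\neg L)^*)$. Both maps are monotone and idempotent, and $I(L)\subseteq L\subseteq C(L)$. Hence

$$CI(L)=CII(L)\subseteq CICI(L)\subseteq CCI(L)=CI(L).$$

Using $CICI=CI$, and canceling double negations and repeated stars, we can shorten any run of more than eight unary operators. There are fewer than $2m$ other nodes, so $18m$ symbols suffice. Including a blank for padding, there are eight kinds of symbol, and $8^{18m}=2^{Km}$. ∎

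Define

$$c=\sup_{m\ge1}\frac{\log\nu(m)}{m+2}.$$

Then $0<c\le K$, and

$$\nu(m)\le 2^{c(m+2)}\quad\text{for all }m. \tag{1}$$

Given expressions $E_u$ for $u\in U^j$, their *join* is an expression denoting $\bigcup_u L(E_u)\cdot u$. It is built recursively in the form $F_0\cdot0\vee F_1\cdot1$, according to the last letter of $u$. If each $E_u$ has size at most $m$, the join has size at most $2^j(m+2)-2$. For $u\in U^j$, it accepts $wu$ exactly when $w\in L(E_u)$.

**Lemma 2.** *For each $\epsilon\in(0,1)$ there are positive integers $m,\mu$, a finite set of strings $W$, and expressions $C_v$ for $v\in U^\mu$, each of size at most $m$, such that*

(a) *$\mu\ge(1-\epsilon)c(m+2)$;*

(b) *the sets $L(C_v)\cap W$ are distinct and have the same cardinality.*

*Proof.* Choose $m_0$ with $\log\nu(m_0)\ge(1-\epsilon/2)c(m_0+2)$. Choose one expression of size at most $m_0$ for each of the $\nu(m_0)$ sets, and a finite set $W_0$ on which these sets all differ.

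Consider all joins of $2^j$ of the chosen expressions. They have size at most $m=2^j(m_0+2)-2$, and they give $\nu(m_0)^{2^j}$ distinct subsets of $W=W_0\cdot U^j$. These subsets have at most $2^j|W_0|+1$ different cardinalities. We may therefore satisfy (b) with

$$\mu=\left\lfloor 2^j\log\nu(m_0)-\log(2^j|W_0|+1)\right\rfloor .$$

For large $j$ this also satisfies (a). ∎

We call the $C_v$ *codewords*. By (b), none of the sets $L(C_v)\cap W$ contains another.

**Lemma 3.** *Let $s\ge b\ge1$ be integers. Every expression of size at most $s$ can be written as $B[A_1,\dots,A_j]$, where $B$ has at most $2b$ letters, the $A_i$ have total size at most $s-b$, and $j\le2+\log(s/b)$.*

*Proof.* If the expression has size less than $b$, let $B$ be all of it. Otherwise walk down from the root, assigning nodes to $B$ as they are visited. Pass through unary nodes, and stop if a letter is reached. At a binary node there are two cases.

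(i) If the smaller child has size at least $b$, make the other child a hole and move to the smaller one.

(ii) Otherwise assign the whole smaller child to $B$. If $B$ now has at least $b$ letters, make the other child a hole and stop. If not, move to the other child.

The letters already assigned, together with those under the current node, always number at least $b$. So $B$ ends with between $b$ and $2b$ letters. Each use of (i) at least halves the current size and leaves it at least $b$. This gives the bound on $j$. ∎

## 4. Inferring Expressions with Negation

Let $R^{\neg}$ be the set of pairs $\langle S,t\rangle$ such that $S$ is a uniform-complete sample and some expression of size at most $t$ agrees with $S$.

**Theorem 3.** *$R^{\neg}$ is in NP and is NP-hard under randomized reductions. More precisely, there are a constant $\epsilon>0$ and a probabilistic polynomial time algorithm that maps each propositional formula $\varphi$ in conjunctive normal form to a uniform-complete sample $S$ over $\{0,1\}$ and an integer $t$, such that*

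(a) *if $\varphi$ is satisfiable, some expression of size at most $t$ always agrees with $S$;*

(b) *if $\varphi$ is unsatisfiable, then with probability at least $1-2^{-|\varphi|}$ no expression of size at most $(1+\epsilon)t$ agrees with $S$.*

*Proof.* The union of the positive strings agrees with $S$; if there are none, $0\wedge1$ does. So for membership in *NP* we may assume that $t$ is linearly bounded in the length of $S$. By Lemma 1 it suffices to guess an expression of at most $18t$ symbols. We then evaluate its subexpressions, from the leaves upward, on all strings up to the depth of $S$.

For hardness we use the PCP theorem (Arora and Safra, 1998; Arora *et al.*, 1998) in the following form. There are $\gamma>0$ and a polynomial time map to formulas with three literals per clause such that satisfiable formulas remain satisfiable, while for the image of an unsatisfiable formula every assignment falsifies at least a fraction $\gamma$ of the clauses. The next lemma is the standard consequence due to Feige *et al.* (1996).

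**Lemma 4.** *For each fixed $\theta\in(0,1/2)$ there are an integer $k$, with $\log k=O(\log(1/\theta))$, and a polynomial time map from formulas $\varphi$ to graphs partitioned into cliques of $k$ vertices, with the following property. If $\varphi$ is satisfiable, some independent set meets every clique. If not, every independent set has at most $\theta N$ vertices, where $N$ is the number of cliques.*

*Proof.* Apply the PCP theorem, and repeat the list of clauses until there are at least $1/\theta$ of them. Put $j=\lceil\gamma^{-1}\ln(1/\theta)\rceil$ and $k=3^j$. Make a clique for each $j$-tuple of clauses, with a vertex for each way of selecting one literal from each of the $j$ clauses. Also connect two distinct vertices whenever their selected literals, taken together, include a complementary pair.

A satisfying assignment gives an independent set meeting every clique. Conversely, the literals of an independent set with at least two vertices can all be made true. If $\varphi$ is unsatisfiable, an independent set therefore has at most $\max(1,(1-\gamma)^jN)\le\theta N$ vertices. ∎

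*The constants.* Put $\eta=c/(10K)$. For a positive integer $h$, define

$$d=2^h,\qquad a=d^2,\qquad \theta=\frac{\eta}{8a},$$

take $k$ from Lemma 4, and define

$$z=2+\lceil\log(12ka/\eta)\rceil,\qquad \ell=(12d+2)(h+5),\qquad \kappa=3(\ell+3)z.$$

As $h$ grows, $\kappa=O(h^22^h)$ and $a=4^h$. Fix $h$ so that

$$\kappa\le a/8. \tag{2}$$

Next fix a positive rational $\epsilon\le\eta/(24ka)$. Finally fix $m$, $\mu$, $W$, and the codewords from Lemma 2. None of these depends on $\varphi$, and the constants implicit in $O$ and $o$ below may depend on them.

*The data.* Given $\varphi$, form the graph of Lemma 4. Let $r$ be the least integer such that $2^r\ge\max(kN,|\varphi|)$ and $r\ge r_0$. Here $r_0$ is a constant, at least the length of every string in $W$ and large enough for the estimates that follow. Put

$$X=\mu2^r,\qquad M=4^rX,\qquad J=\lceil a4^r/N\rceil .$$

Note that $a4^r\le NJ\le2a4^r$. Let $G=U^h$, an additive group with $d$ elements.

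There are two kinds of *block*. A *vertex block* is a pair $(v,i)$, where $v$ is a vertex and $1\le i\le J$. A *table block* is a triple $(p,q,e)\in G\times G\times U^{2r}$. The number of blocks is

$$D=kNJ+a4^r\le3ka4^r.$$

A *filling* $f$ assigns to each block $x$ a string $f(x)\in U^X$. It consists of $H=DX\le3kaM$ bits. We regard a string in $U^X$ as $2^r$ pieces of $\mu$ bits each. Thus a *position* in it is given by an *address* in $U^r$ and an *offset* between 1 and $\mu$.

For a clique $g$ and an index $i\le J$, the *sum* of $(g,i)$ is $\sum_{v\in g}f(v,i)$. Fix an injection from the triples $(p,q,e)$ to the pairs $(g,i)$, say by lexicographic order. Define two tables:

$$Z(p,q,e)=f(p,q,e),\qquad Z'(p,q,e)=\text{the sum of the pair assigned to }(p,q,e).$$

Each table consists of $a$ *subtables* of $M$ bits, one for each $(p,q)$.

*The queries.* An ordered pair of blocks $(x,y)$ is *linked* if either $x=y$ is a table block, or $x$ and $y$ are vertex blocks of adjacent vertices.

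A *selector* $\sigma$ is a list of $a$ positions $\pi_1,\dots,\pi_a$ and $a$ coefficients $\lambda_1,\dots,\lambda_a\in G$. It defines the linear map from $U^X$ to $G$ given by

$$\sigma(u)=\sum_{j=1}^a u(\pi_j)\lambda_j .$$

A *query* is a tuple $(x,y,\sigma,\tau,e,\pi)$, where $(x,y)$ is linked, $\sigma$ and $\tau$ are selectors, $e\in U^{2r}$, and $\pi$ is a position. Its *answer* under $f$ is bit $\pi$ of

$$
\begin{aligned}
&Z\big(\sigma(f(x)),\tau(f(y)),e\big) &&\text{if $x,y$ are vertex blocks,}\\
&Z'\big(\sigma(f(x)),\tau(f(y)),e\big) &&\text{if $x=y$ is a table block.}
\end{aligned}
$$

A query mentions $2a+1$ positions in all. Write $e=e_1e_2$ with $|e_1|=|e_2|=r$.The *query string* is the concatenation of the following five parts.

1. The *header*. This is a fixed list of $12d+2$ distinct *tags*, each of length $h+5$ and beginning with 0. Its length is $\ell$.
2. The string $e_1$.
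3. A *probe* for each triple $(j,l,w)$ with $1\le j\le k$, $1\le l\le2a+1$, and $w\in W$. The probe consists of a tag, then $w$, then the address of the $l$th position of the query. The probe tags are fixed and distinct, begin with 1, and have a common length $\ell'$.
4. Binary codes for $x,y,\sigma,\tau,\pi$, with a field of fixed length for each component.
5. The string $e_2$.

All query strings have the same layout and the same length $n=O(r)$. We may assume $n\le2^r$. Observe that only parts 2 and 5 depend on $e$.

Let $L_f$ be the set of query strings whose answer under $f$ is 1. Let $S_f$ be the uniform-complete sample of depth $n$ whose positive strings are those of $L_f$.

The reduction chooses $f$ uniformly at random and outputs $S_f$ and

$$t=\lceil(1+\epsilon)(m+2)2^rD\rceil .$$

Since $2^n$ is polynomial in $2^r$, this takes polynomial time.

**Lemma 5.** *If some independent set meets every clique, then for every filling $f$ the set $L_f$ is denoted by an expression of size at most $t$.*

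*Proof.* We first show that expressions can carry out certain programs, and then give the program.

Associate a *register* with each tag. For an expression $F$ and a query string, say that a register is *on* if the suffix beginning at its tag belongs to $L(F)$. The tags form a prefix-free set. Hence, if register $\alpha$ has tag $u_\alpha$, the expression

$$\mathrm{At}_\alpha=u_\alpha\cdot\mathrm{All}$$

has $\alpha$ on and every other register off. We start with $F=\neg\mathrm{All}$, for which all registers are off. Each instruction replaces $F$ by an expression containing **one** copy of $F$.

*Clearing and combining.* The expression $F\wedge\neg\mathrm{At}_\alpha$ turns $\alpha$ off. Suppose $\beta$ lies to the right of $\alpha$, with $\Delta$ letters strictly between their tags, and put

$$E=\mathrm{Null}\vee u_\alpha\cdot\mathrm{Any}^{\Delta}.$$

Then $E\cdot F$ replaces $\alpha$ by the disjunction of $\alpha$ and $\beta$, and $\neg(E\cdot\neg F)$ replaces it by their conjunction. No other register changes. Each of these instructions adds $O(r)$ letters.

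*Rules.* A *test* $\psi$ is a Boolean formula in the letters of the query string to the right of the header. The expression $\mathrm{All}\cdot1\cdot\mathrm{Any}^j$ checks the letter that is followed by exactly $j$ others. So there is an expression $E_\psi$, with $O(r)$ letters per literal of $\psi$, that gives the value of $\psi$ at every header register.

Group the header registers in adjacent pairs, each consisting of a *main* register followed by its *auxiliary* register. A *rule* has the form

> if $\psi$ holds and all registers in $\mathcal I$ are on, turn on $\alpha$,

where $\alpha$ is a main register and the members of $\mathcal I$ lie to the right of its auxiliary $\alpha'$.

Auxiliaries are off between rules. To execute the rule, first pass to $F\vee(\mathrm{At}_{\alpha'}\wedge E_\psi)$. Then conjoin each member of $\mathcal I$ into $\alpha'$, disjoin $\alpha'$ into $\alpha$, and clear $\alpha'$. A rule whose test has $O(r)$ literals adds $O(r^2)$ letters.

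*Loading.* Call the probes $(j,l,w)$ with a given $j$ *slot* $j$, and let $\mathrm{At}_j$ be the union of their expressions At. For $u\in U^X$, let $E_u$ be the join of the codewords of the $2^r$ pieces of $u$, indexed by their addresses.

Let $\mathrm{Short}=(\mathrm{Null}\vee\mathrm{Any})^{2r}$. Let Rest be the union, over all probes, of $\mathrm{Any}^i$, where $i$ is the number of letters following that probe. To *load $u$ into slot $j$*, replace $F$ by

$$(F\wedge\neg\mathrm{At}_j)\ \vee\ \Big(\mathrm{At}_j\wedge\big(\mathrm{Any}^{\ell'}\cdot(E_u\wedge\mathrm{Short})\cdot\mathrm{Rest}\big)\Big).$$

This adds at most $(m+2)2^r+O(r)$ letters and changes only the registers of slot $j$.

At register $(j,l,w)$, the factor matched by $E_u\wedge\mathrm{Short}$ must begin just after the tag and end where some probe ends. The remainder of this probe has length between $r$ and $2r$, while reaching the end of a later probe takes more than $2r$ letters. So that factor must be $w$ followed by the $l$th address. Consequently the register is on exactly when $w\in L(C_v)$, where $v$ is the piece of $u$ at the $l$th address.

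By Lemma 2(b), that piece equals a prescribed $v'$ exactly when all the registers $(j,l,w)$ with $w\in L(C_{v'})\cap W$ are on. There are only constantly many combinations of pieces, offsets, and coefficients. Using one rule for each relevant combination, we can make an action depend in any way on the bits of the loaded strings at the positions of the query.

*The program.* Let $v_g$ be the vertex of the independent set in clique $g$. For a vertex block $x=(v,i)$ with $v\in g$, write $f(x)=x^-+x^+$ as follows:

$$
\begin{aligned}
x^-&=f(x), & x^+&=0 &&\text{if }v\ne v_g,\\
x^-&=\textstyle\sum_{v'\in g,\ v'\ne v_g}f(v',i), & x^+&=\text{the sum of }(g,i) &&\text{if }v=v_g.
\end{aligned}
$$

There are $6d+1$ main registers. The first is OUT. Next come $V_p,V'_p$ for $p\in G$, and after them $P_p,Q_p,P'_p,Q'_p$ for $p\in G$. On the query $(x,y,\sigma,\tau,e,\pi)$ the program acts in four stages.

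(i) For each $(g,i)$, load the $k-1$ strings $f(v,i)$ with $v\in g$, $v\ne v_g$, into different slots.

- If $x$ has clique $g$ and index $i$, turn on $P_{\sigma(x^-)}$.
- If $y$ has clique $g$ and index $i$, turn on $Q_{\tau(y^-)}$.

(ii) For each table block $(p,q,e')$, load $Z(p,q,e')$.

- If $x$ is this block, turn on $P_{\sigma(f(x))}$ and $Q_{\tau(f(x))}$.
- If $x$ is a vertex block, $e=e'$, and bit $\pi$ of the loaded string is 1, then turn on $V_q$ if $P_p$ is on, and turn on $V'_p$ if $Q_q$ is on.

(iii) For each $(g,i)$, load its sum.

- If $x$ has clique $g$ and index $i$, turn on $P'_{\sigma(x^+)}$.
- If $y$ has clique $g$ and index $i$, turn on $Q'_{\tau(y^+)}$.
- If $(g,i)$ is assigned to $(p,q,e')$, $x$ is a table block, $e=e'$, bit $\pi$ of the sum is 1, and $P_p$ and $Q_q$ are on, then turn on OUT.

(iv) For all $p,p'\in G$, apply two rules.

- If $P'_0$, $Q_p$, $Q'_{p'}$, and $V_{p+p'}$ are on, turn on OUT.
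- If $Q'_0$, $P_p$, $P'_{p'}$, and $V'_{p+p'}$ are on, turn on OUT.

Suppose $x=y$ is a table block. Then stage (i) turns on no main register, stage (ii) records the two selected values, and stage (iii) places the answer in OUT. No rule of stage (iv) applies.

Suppose $x$ and $y$ are vertex blocks. After stage (ii), $V_q$ holds bit $\pi$ of $Z(\sigma(x^-),q,e)$, and $V'_p$ holds bit $\pi$ of $Z(p,\tau(y^-),e)$. The first rule of stage (iv) therefore turns on OUT exactly when $\sigma(x^+)=0$ and the answer is 1. The second does so exactly when $\tau(y^+)=0$ and the answer is 1. The vertices of $x$ and $y$ are adjacent, so at least one is outside the independent set, and $x^+=0$ or $y^+=0$. Thus OUT again holds the answer.

The suffix belonging to OUT is the whole string. It remains to intersect $F$ with an expression denoting the set of all query strings. That expression checks the length, the fixed letters, the repeated addresses, the ranges of the fields, and linkage. There are $O(4^r)$ blocks and at most $4^r$ edges, so these checks require $O(r4^r)$ literals and $O(r^24^r)$ letters.

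The program makes exactly $(k-1)NJ+a4^r+NJ=D$ loads. It has $O(D)$ rules, each with a test of $O(r)$ literals. The total size is therefore at most

$$(m+2)2^rD+O(r^24^r).$$

Since $2^rD\ge8^r$, this is at most $t$ for large $r$. ∎

For the converse we need the following consequence of placing $e_1$ and $e_2$ near the two ends of the string.

**Lemma 6.** *Fix a linked pair $(x,y)$ and selectors $\sigma,\tau$. The $M$ query strings obtained by varying $e$ and $\pi$ have, in all, at most $3(\ell+3)M$ distinct factors.*

*Proof.* Fix $\pi$ as well. Let $u_i$ be the number of letters of $e_1$ at or after place $i$, and let $v_j$ be the number of letters of $e_2$ at or before place $j$. The factor from place $i$ to place $j$ takes at most $2^{u_i+v_j}$ values. Since $n\le2^r$,

$$\sum_{i=1}^n2^{u_i}<\ell2^r+2^{r+1}+n\le(\ell+3)2^r,\qquad \sum_{j=1}^n2^{v_j}<n+2^{r+1}\le3\cdot2^r .$$

So there are at most $3(\ell+3)4^r$ factors, including the null one. Now sum over the $X$ values of $\pi$. ∎

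**Lemma 7.** *Suppose every independent set has at most $\theta N$ vertices. Then the fraction of fillings $f$ for which some expression of size at most $(1+\epsilon)t$ agrees with $S_f$ is at most $2^{-\eta M/5}$.*

*Proof.* Call these fillings *cheap*. Put

$$s=\lfloor(1+\epsilon)t\rfloor,\qquad b=\lfloor M/(10K)\rfloor .$$

By Lemma 2(a), and because $\epsilon<1/5$, for large $r$ we have

$$cs\le\frac{(1+\epsilon)^2}{1-\epsilon}H+O(1)\le(1+4\epsilon)H\le H+\eta M/2. \tag{3}$$

Also $\mu\le c(m+2)$ by (1), so $s\ge H/c\ge b$. From $s\le6kaM/c$ and $b\ge M/(20K)$ we get $s/b\le12ka/\eta$.

For each cheap $f$, fix an expression of size at most $s$ that agrees with $S_f$. By Lemma 3, write it as $B_f[A_1,\dots,A_j]$ with $j\le z$. By Lemma 1 we may take $B_f$ from a fixed list of at most

$$2^{K(2b+z)}\le2^{M/5+O(1)} \tag{4}$$

contexts.

Put two cheap fillings in the same *class* if they give the same sequence of sets $L(A_1),\dots,L(A_j)$. There are at most $(s+1)^z$ sequences of sizes. By (1) and (3), and since $cb\ge\eta M-c$, the number of classes is at most

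$$(s+1)^z\,2^{c(s-b+2z)}\le2^{H-\eta M/2+O(r)}. \tag{5}$$

A *bundle* consists of a linked pair $(x,y)$ and fillings $f_1,\dots,f_a$ from one class such that each of the two lists

$$f_1(x),\dots,f_a(x)\qquad\text{and}\qquad f_1(y),\dots,f_a(y)$$

is linearly independent modulo 2. Choose a maximal collection of bundles, no two of which share a filling. We count separately the cheap fillings outside and inside the chosen bundles.

(i) *Fillings outside the bundles.* Fix a class, and let $\mathcal F$ be the set of its members that lie in no chosen bundle. For each linked pair $(x,y)$, take a maximal sequence from $\mathcal F$ whose values at $x$ are linearly independent and whose values at $y$ are linearly independent. It has fewer than $a$ terms, since otherwise the collection could be enlarged.

Attach the span of its values at $x$ to $x$, and the span of its values at $y$ to $y$. By maximality, every $f\in\mathcal F$ has $f(x)$ in the first span or $f(y)$ in the second.

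The spans attached to any one block contain at most $2D\cdot2^a$ strings altogether. Call $x$ *free* for $f$ if $f(x)$ is in none of the spans attached to $x$. The members of a linked pair cannot both be free. Hence no table block is free, and the vertices that have a free block form an independent set. There are thus at most $\theta NJ$ free blocks, and they hold at most

$$\theta NJX\le2\theta aM=\eta M/4$$

bits. By specifying which blocks are free, and then the value of each block, we obtain

$$|\mathcal F|\le2^D(2D\cdot2^a)^D\,2^{\eta M/4}=2^{\eta M/4+o(M)} .$$

Together with (5), this shows that at most $2^{H-\eta M/4+o(M)}$ cheap fillings lie outside the bundles.

(ii) *Fillings inside the bundles.* Divide the chosen bundles into two kinds, according to whether their linked pair consists of vertex blocks or of a table block. Fix a kind that occurs, and choose a bundle $(x,y,f_1,\dots,f_a)$ of that kind uniformly at random.

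Let $T_j$ be the table which queries on $(x,y)$ consult under $f_j$. It is $Z$ for the first kind and $Z'$ for the second. Write $T_j(p,q)$ for its subtables.

By linear independence, there are $a$ positions on which the strings $f_j(x)$ form an invertible matrix. So for every $(p_1,\dots,p_a)\in G^a$ there is a selector $\sigma$ with

$$\sigma(f_j(x))=p_j\qquad(1\le j\le a).$$

The same holds for $y$. Choose such a selector for each member of $G^a$, both for $x$ and for $y$.

Let the random variable $Y$ list $x$, $y$, these $2d^a$ selectors, and the contexts $B_{f_1},\dots,B_{f_a}$. A block or a selector is described by $O(r)$ bits, so by (4),

$$\operatorname{Ent}(Y)\le aM/5+O(r). \tag{6}$$

Fix any $(p_1,q_1),\dots,(p_a,q_a)$. The value of $Y$ supplies selectors $\sigma,\tau$ for these values, and hence a set of $M$ query strings as in Lemma 6. Under $f_j$, the answers to these queries are exactly the bits of $T_j(p_j,q_j)$.

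All the $f_j$ have the same sets $L(A_i)$. Given $Y$, locality shows that the answers under *all* the $f_j$ are determined by which factors of the query strings belong to these sets. There are at most $z$ sets, so by Lemma 6 this takes at most $\kappa M$ bits. Therefore

$$\operatorname{Ent}\big(T_1(p_1,q_1),\dots,T_a(p_a,q_a)\mid Y\big)\le\kappa M. \tag{7}$$

Now choose the pairs successively. Let $(p_j,q_j)$ maximize

$$\operatorname{Ent}\big(T_j(p,q)\mid Y,\,T_1(p_1,q_1),\dots,T_{j-1}(p_{j-1},q_{j-1})\big)$$

over all $(p,q)$. By the chain rule and (7), the $a$ maxima sum to at most $\kappa M$. Fix $j$ for which the maximum is at most $\kappa M/a$.

Under this conditioning, each of the $a$ subtables of $T_j$ has entropy at most $\kappa M/a$. The $j-1$ subtables on which we condition have joint entropy at most $\kappa M$ given $Y$. By (2) and (6), for large $r$,

$$\operatorname{Ent}(T_j)\le\operatorname{Ent}(Y)+2\kappa M\le aM/2 .$$

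The map from a filling to either one of its tables is linear and onto the strings of $aM$ bits. For $Z'$ this holds because different sums involve disjoint sets of blocks. Each table thus comes from $2^{H-aM}$ fillings, and

$$\operatorname{Ent}(f_j)\le\operatorname{Ent}(T_j)+H-aM\le H-aM/2 .$$

The bundles are disjoint, so $\operatorname{Ent}(f_j)$ is the logarithm of the number of bundles of the fixed kind. Hence at most $2a\cdot2^{H-aM/2}$ fillings lie inside the bundles.

The bounds in (i) and (ii) add up to at most $2^{H-\eta M/5}$ for large $r$. ∎

Part (a) of the theorem follows from Lemmas 4 and 5. Part (b) follows from Lemmas 4 and 7, since $\eta M/5\ge2^r\ge|\varphi|$ when $r_0$ is large enough. This proves Theorem 3. ∎

The expression of Lemma 5 denotes $L_f$ exactly, and an automaton for $L_f$ can be read off from the tree of its prefixes. This gives a result about exact descriptions.

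**Corollary 1.** *Let a finite set of binary strings be given by a list or by a deterministic automaton. It is NP-hard under randomized reductions to approximate, within some fixed factor greater than one, the least size of an expression with negation that denotes this set.*

The proof also depends very little on the choice of operators or on the measure of size.

**Corollary 2.** *Parts (a) and (b) of Theorem 3 hold, with a suitable $\epsilon>0$, for each of the following systems:*

(i) *star-free expressions, built with $\vee$, concatenation, and $\neg$, where size is the number of letters;*

(ii) *expressions built with $\vee$, concatenation, $\neg$, and any fixed finite set of further unary or binary local operators, where size is the total number of letters and operators.*

Examples of such further operators are star, intersection, symmetric difference, and squaring.

*Proof.* Define $\nu$, $c$, and the codewords within the system in question. Outside the codewords, Lemma 5 uses only $\vee$, concatenation, and $\neg$. This proves (i).

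For (ii), prefix notation shows directly that there are at most $2^{Km}$ contexts with at most $m$ nodes, for a suitable $K$. One step of a join now costs five symbols rather than two. So we replace $m+2$ by $m+5$ throughout, the bound on a join becomes $2^j(m+5)-5$, and $2z$ becomes $5z$ in (5).

In Lemma 3, count each visited operator toward the size of $B$. If this brings the size to $b$, stop and make its at most two children holes. The bounds of that lemma then hold for the new measure. Lemma 5 is affected only in its implicit constants, and Lemma 7 uses no property of the operators beyond these counts and locality. ∎

## 5. Remarks and Conclusions

Angluin's question concerned *NP*-completeness in the deterministic sense, and we have answered it only for randomized reductions. This is enough to show that $R^{\neg}$ has a probabilistic polynomial time algorithm if and only if $NP=RP$.

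For uniform-complete samples, an argument of Kabanets and Cai (2000) shows what removing the randomness would involve. Suppose a deterministic reduction always gave $t\ge|\varphi|^\delta$ for a fixed $\delta>0$. Apply it to a trivially unsatisfiable formula of length about $2^m$. The resulting sample has depth $O(m)$ and is computable in time $2^{O(m)}$. If its labels at each length were computed by a Boolean formula with $u$ literals, an expression of size $O(um^2)$ would agree with it. Hence $u=\Omega(2^{\delta m}/m^2)$. This would be an exponential formula size lower bound for functions computable in linear exponential time, far beyond known bounds.

The factor $1+\epsilon$ in Theorem 3 is very close to one, and the degree of the polynomial is large. The constants are defined through $c$, so we prove that the reduction exists without computing them. We leave open whether every constant factor is hard. We also leave open the case of expressions with intersection but no negation, since our instruction for conjoining two registers uses negation in an essential way.

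For deterministic automata, the hardness of minimum inference is due to missing data. For expressions with negation, it persists when the sample is as complete as it can be.
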